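# A Sharp Step-Size Threshold for Asynchronous Multi-Agent TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous multi-agent temporal difference (TD) learning, a server averages stale update directions from $N$ agents, each of which follows its own Markov trajectory. The existing finite-time analysis of this scheme, known as `AsyncMATD`, requires a step size of order at most $\omega(1-\gamma)/(\tau+\tau_{\max})$. Here $\omega$ is the smallest eigenvalue of the feature covariance, $\gamma$ the discount factor, $\tau$ the mixing time and $\tau_{\max}$ the largest delay. We show that, for $\gamma\ge1/2$ and up to universal constants, the worst-case threshold for mean-square stability is
$$\min\{1/\tau_{\max},\ N\sqrt{1-\gamma}/\tau\}.$$
Below the threshold, we prove a finite-time bound whose contraction exponent, at a given step size, carries no delay penalty. Above it, we construct instances that diverge. The admissible step size therefore does not depend on $\omega$, and it grows linearly with $N$ until the delay limits it. As a consequence, after a short warm-up, collaboration divides the entire mixing cost of the updates by $N$.

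## I. Introduction

Policy evaluation from a single trajectory is slow because consecutive observations are correlated. Collecting $N$ trajectories in parallel helps: even under Markovian sampling, averaging the agents' updates reduces the variance by a factor of $N$ [2], [3]. In a network, however, updates reach the server late. Dal Fabbro, Adibi, Mitra and Pappas [1] introduced `AsyncMATD` to model this situation and proved that the variance reduction survives bounded delays.

Their theorem has two costs. With $\mu=\omega(1-\gamma)$, it needs a step size $\alpha=O(\mu/(\tau+\tau_{\max}))$, and it guarantees contraction only at rate $\alpha\mu/(\tau+\tau_{\max})$. Its transient thus lasts on the order of $(\tau+\tau_{\max})^2/\mu^2$ iterations, however many agents take part. For a single agent, Adibi et al. [4] obtain the rate $\alpha\mu$ under the same step-size restriction. The delay-adaptive algorithm DASA [5] handles many agents and depends on the average delay, but still needs $\alpha=O(\mu/\tau)$. Like the undelayed analyses [6], [7], these proofs use the fact that the iterate moves little during one mixing time.

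Without delays, step sizes independent of $\omega$ are known for independent or subsampled data [8]–[11], and for decaying schedules under Markovian sampling [12], [13]. We know of no such guarantee for `AsyncMATD`, nor of a Markovian TD guarantee whose admissible step size grows linearly with $N$.

**Contributions.** We leave `AsyncMATD` unchanged and determine the step sizes it tolerates. Theorem 1 gives a finite-time bound, with contraction rate $\alpha\mu/4$, for all $\alpha$ up to a constant multiple of $\min\{1/\tau_{\max},N\sqrt{1-\gamma}/\tau\}$. This range includes $\alpha\tau\gg1$, where the iterate can move substantially within one mixing time. Theorem 2 shows that the range is optimal in all four parameters at once. After a warm-up of $\tau\lceil\log_2N\rceil$ environment steps, the part of the iteration complexity that does not decrease with $N$ falls from $(\tau+\tau_{\max})^2/\mu^2$ to $\tau_{\max}/\mu$. The proof rests on a Lyapunov function that penalizes the dependence of the iterate on recent observations.

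## II. System Model and Problem Formulation

We use the model of [1], and also allow the agents to have different initial distributions. We write $|\cdot|$ for the Euclidean norm and $(x)_+=\max\{x,0\}$.

**Policy Evaluation with Linear Function Approximation.** A fixed policy induces a transition matrix $P$ and a reward function $R$ on a finite state space, with $|R|\le\bar r$. The discount factor is $\gamma\in(0,1)$. The value of state $s$ is approximated by $\phi(s)^\top\theta$, where the features $\phi(s)$ span $\mathbb R^m$ and satisfy $|\phi(s)|\le1$. A transition $o=(s,s')$ yields the TD direction
$$g(\theta,o)=\big(R(s)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big)\phi(s).$$

**Asynchronous Multi-Agent TD Learning.** Agent $i\in[N]$ follows a chain $(s_{i,k})_{k\ge0}$ with transition matrix $P$ and observes $o_{i,k}=(s_{i,k},s_{i,k+1})$. The $N$ chains are independent. From a deterministic $\theta_0$, the server runs
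$$\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^Ng(\theta_{t_{i,k}},o_{i,t_{i,k}}),\qquad t_{i,k}=(k-\tau_{i,k})_+.\tag{1}$$

**Assumption 1.** The delays are deterministic integers in $[0,\tau_{\max}]$, where $\tau_{\max}\ge1$.

Directions may therefore be skipped, reused or applied out of order. Random delays independent of the chains are covered by conditioning on them.

**Objective and Challenges.** We seek the largest $\alpha$ for which (1) is stable on every instance with given $N,\tau,\tau_{\max},\gamma$. To remove $\omega$, each error term must be compared with the TD drift itself, rather than with $|\theta_k-\theta^*|^2$. To gain the factor $N$, we must use that one agent has little influence on the iterate, although all agents together have a large one. That influence propagates through the other agents' updates, so the dependence on every group of agents has to be controlled simultaneously.

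## III. Main Result

**Assumption 2.** The matrix $P$ is irreducible and aperiodic.

Let $\pi$ be the stationary distribution and $\tilde o$ a stationary transition. The TD fixed point $\theta^*$ solves $\mathbb Eg(\theta^*,\tilde o)=0$ [14]. Set
$$\Sigma=\mathbb E_\pi[\phi\phi^\top],\qquad\omega=\lambda_{\min}(\Sigma),\qquad\mu=\omega(1-\gamma),\qquad\delta_k=|\theta_k-\theta^*|.$$
Let $\sigma_*$ be the maximum of $|g(\theta^*,o)|$ over possible transitions. The scale used in [1] is $\sigma=\max\{1,\bar r,|\theta^*|,\delta_0\}$, and $\sigma_*\le3\sigma$.

**Definition 1.** An integer $\tau\ge1$ is a *mixing time* if $\|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{\rm TV}\le1/2$ for all $s,s'$.

Every $\tau$ steps then at least halve the total variation distance between two distributions [15]. Define
$$\varepsilon=\max_i\|\mathrm{law}(s_{i,0})-\pi\|_{\rm TV}\le1,\qquad\alpha_*=\min\Big\{\frac1{\tau_{\max}},\frac{N\sqrt{1-\gamma}}{\tau}\Big\},$$
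$$\bar\tau=\tau+\tau_{\max},\qquad B_\alpha=\frac{\alpha\bar\tau}{N}+\frac{\alpha^2\tau^2}{N^2(1-\gamma)}.$$

**Theorem 1.** *There are universal constants $c,C_1>0$ with the following property. Under Assumptions 1 and 2, let $0<\alpha\le c\,\alpha_*$ and $K=C_1e^{C_1\varepsilon\alpha\tau}$. For all $T\ge1$,*
$$\mathbb E\delta_T^2\le K\Big[e^{-\alpha\mu T/4}\delta_0^2+\frac{\sigma_*^2B_\alpha}{\mu}+\varepsilon\alpha\bar\tau\sigma_*^2\,e^{-\min\{\alpha\mu,1/\tau\}T/4}\Big].\tag{2}$$
*The average $\bar\theta_T=\frac1T\sum_{k<T}\theta_k$ satisfies a bound free of $\omega$:*
$$\mathbb E\big[(\bar\theta_T-\theta^*)^\top\Sigma(\bar\theta_T-\theta^*)\big]\le\frac K{1-\gamma}\Big[\frac{\delta_0^2}{\alpha T}+\sigma_*^2B_\alpha+\frac{\varepsilon\bar\tau\sigma_*^2}{T}\Big].\tag{3}$$

**Theorem 2.** *There is a universal constant $C_2$ with the following property. Let $N,\tau,\tau_{\max}\ge1$, $\gamma\in[1/2,1)$ and $\alpha\ge C_2\alpha_*$. Then some instance with zero rewards and mixing time $\tau$, satisfying Assumptions 1 and 2, has $\sup_T\mathbb E\delta_T^2=\infty$. This holds both for stationary chains and for a suitable common initial state.*

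**Discussion.** The mixing time in [1], [4], [5] is defined through the TD direction, at a precision polynomial in $\alpha$. It is at most a logarithmic factor larger than $\tau$, and it can be smaller when the features and rewards hide the slow modes of the chain. We identify the two notions when comparing rates.

*Effect of asynchronous delays.* In the range $\alpha=O(\mu/\bar\tau)$ of [1], bound (2) gives, for arbitrary initial states,
$$\mathbb E\delta_T^2=O(\sigma^2)\Big(e^{-\alpha\mu T/4}+\frac{\alpha\bar\tau}{\mu N}\Big).$$
Compared with [1, Theorem 1], the exponent is larger by a factor of order $\bar\tau$, and the term in $\alpha^3$ that did not decrease with $N$ is gone. Proposition 1 in Section V shows that neither the exponent nor the remaining noise term can be improved by more than a constant.

*Linear convergence speedup.* The larger range of step sizes yields the following.

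**Corollary 1.** *Let $\zeta\in(0,1/2]$ and $\varepsilon\le1/N$. With a suitable constant step size, $\mathbb E\delta_T^2\le\zeta\sigma^2$ after*
$$T=O\Big(\Big(\frac{\tau_{\max}}{\mu}+\frac{\bar\tau}{N\mu^2\zeta}\Big)\log\frac1\zeta\Big)$$
*iterations. For arbitrary $\varepsilon$, the same holds with $\bar\tau/\mu$ in place of $\tau_{\max}/\mu$.*

*Proof.* Take $\alpha=c'\min\{1/\tau_{\max},N\mu\zeta/\bar\tau\}$, with $c'$ a small universal constant. Then $\alpha\le c\alpha_*$, $B_\alpha\le2c'\mu\zeta$ and $\varepsilon\alpha\bar\tau\le c'\zeta$, so (2) gives the claim. For arbitrary $\varepsilon$, replace $1/\tau_{\max}$ by $1/\bar\tau$. Then $\alpha\bar\tau\le c'$, so $K=O(1)$ and $\alpha\mu\le1/\tau$. ∎

The condition $\varepsilon\le1/N$ holds if the agents take $\tau\lceil\log_2N\rceil$ steps before the first update. The table omits constants, logarithms and the higher-order terms of the earlier bounds.

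| Result | Largest step size | Iterations to reach $\zeta\sigma^2$ |
|---|---|---|
| `AsyncMATD` [1] | $\mu/\bar\tau$ | $\frac{\bar\tau^2}{\mu^2}\big(1+\frac1{N\zeta}\big)$ |
| One agent [4] | $\mu/\bar\tau$ | $\frac{\bar\tau}{\mu^2\zeta}$ |
| DASA [5] | $\mu/\tau$ | $\frac{(1+\tau_{\rm avg})\tau}{\mu^2}\big(1+\frac1{N\zeta}\big)$ |
| This paper, after warm-up | $\alpha_*$ | $\frac{\tau_{\max}}\mu+\frac{\bar\tau}{N\mu^2\zeta}$ |

The results of [4], [5] also cover nonlinear operators, and DASA can be preferable when the average delay $\tau_{\rm avg}$ is far below $\tau_{\max}$.

*Scope of the optimality claim.* Theorem 2 concerns conditions that depend only on $N,\tau,\tau_{\max},\gamma$. A particular instance may tolerate larger steps. We do not claim that $K$ or the second term of $B_\alpha$ is tight. That term is dominated by the first whenever $\alpha\tau\le N(1-\gamma)$.

## IV. Proof of the Main Result

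Write $D=\tau_{\max}$, $h=1-\gamma$ and $x_k=\theta_k-\theta^*$. The constant $c\in(0,1)$ is chosen at the end. Until then, $C$ denotes universal constants that do not depend on $c$. Define
$$\kappa=\frac{\alpha\tau}N,\qquad\lambda=\max\Big\{1,\frac{\kappa}{ch}\Big\},\qquad\nu=\sigma_*^2\Big(\frac{\alpha D}N+\lambda\kappa\Big),\qquad\varepsilon_t=\varepsilon2^{-\lfloor(t)_+/\tau\rfloor}.$$
The step-size condition gives $\kappa\le c\sqrt h$ and
$$\alpha D\le c,\qquad\kappa\le\lambda\kappa\le c,\qquad\kappa/\lambda\le ch.\tag{4}$$

For $o=(s,s')$, put $\phi(o)=\phi(s)$, $\psi(o)=\phi(s)-\gamma\phi(s')$, $A(o)=\phi(o)\psi(o)^\top$ and $\xi(o)=g(\theta^*,o)$. Then
$$v_k=\frac1N\sum_i(\xi_{i,k}-z_{i,k}),\qquad\xi_{i,k}=\xi(o_{i,t_{i,k}}),\qquad z_{i,k}=A(o_{i,t_{i,k}})x_{t_{i,k}}.$$
Let $H$ be the symmetric part of $\mathbb EA(\tilde o)$. Expanding the square and using stationarity gives
$$2x^\top Hx=\mathbb E(\psi(\tilde o)^\top x)^2+(1-\gamma^2)\,x^\top\Sigma x.\tag{5}$$
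In particular, $\mu I\preceq h\Sigma\preceq H\preceq2I$. Identity (5) is a form of the gradient-splitting identity [16]. Related inequalities underlie the step sizes in [8], [9].

**A weighted norm.** Let $\mathcal H_k$ be the finite-dimensional space of $\mathbb R^m$-valued random vectors determined by all agents' states up to time $k$. Equip these spaces with $\langle y,y'\rangle=\mathbb E[y^\top y']$ and the associated norm $\|\cdot\|$. Then $x_k\in\mathcal H_k$ and $\xi_{i,k},z_{i,k}\in\mathcal H_{k+1}$.

Let $E_{i,j}$ be conditional expectation given $s_{i,0},\dots,s_{i,j}$ and the entire trajectories of the other agents. For $j<0$, it averages out agent $i$ completely. For fixed $i$, the operators $\Pi_{i,j}=E_{i,j}-E_{i,j-1}$, $j\ge0$, are mutually orthogonal projections. With $\rho=e^{-1/(4\tau)}$, define
$$Q_{i,k}=\sum_{j\ge0}\rho^{k+1-j}\Pi_{i,j},\qquad W_k^J=\prod_{j\in J}(I+\lambda Q_{j,k})\quad(J\subseteq[N]).$$
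Write $W_k$ for $J=[N]$ and $W_k^{-i}$ for $J=[N]\setminus\{i\}$. This construction weights the Hoeffding–Efron–Stein decomposition [17], refined by martingale differences in time.

These operators are self-adjoint and preserve each $\mathcal H_k$. They all commute, because the agents are independent. The operators of agent $j$ also commute with deterministic matrices and with multiplication by $A(o_{i,t})$ for $i\ne j$. Moreover, $Q_{j,k}\xi_{i,l}=0$ for $i\ne j$. Finally, $Q_{i,k+1}=\rho Q_{i,k}$, and $0\preceq Q_{i,k}\preceq I$ on $\mathcal H_{k+1}$.

Set
$$\|y\|_k^2=\langle y,W_ky\rangle,\qquad\|y\|_{i,k}^2=\langle y,W_k^{-i}y\rangle,\qquad[y]_{i,k}^2=\langle y,Q_{i,k}W_k^{-i}y\rangle.$$
All three are nonincreasing in $k$. We have $\|y\|\le\|y\|_{i,k}$ and $\|y\|_k^2=\|y\|_{i,k}^2+\lambda[y]_{i,k}^2$. Our Lyapunov function is $V_k=\|x_k\|_k^2$, so $V_k\ge\mathbb E\delta_k^2$ and $V_0=\delta_0^2$. We also need
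$$\Delta_k=V_k-\|x_k\|_{k+1}^2,\qquad e_k=\|H^{1/2}x_k\|_{k+1},\qquad r_{i,k}=[x_k]_{i,k+1},\qquad p_k^2=\varepsilon_k(V_k+\sigma_*^2).$$
For nonnegative numbers, $\prod_i(a_i+b_i)-\prod_ia_i\ge\sum_ib_i\prod_{j\ne i}a_j$. Applying this on joint eigenspaces gives
$$\Delta_k\ge\lambda(\rho^{-1}-1)\sum_ir_{i,k}^2\ge\frac\alpha4\cdot\frac{\lambda}{\kappa N}\sum_ir_{i,k}^2.\tag{6}$$

To handle stale iterates, define
$$G_k=e_k^2+\frac\lambda{\kappa N}\sum_ir_{i,k}^2,\qquad\hat G_k=\max_te_t^2+\frac\lambda{\kappa N}\sum_i\max_tr_{i,t}^2,$$
with maxima over $(k-2D)_+\le t\le k$. Let $P_k$ and $\bar r_{i,k}$ be the maxima of $p_t^2$ and $r_{i,t}$ over the longer window $(k-3D)_+\le t\le k$. Put $S_k^2=\hat G_k+\hat G_{(k-D)_+}+P_k$. For $t$ in the longer window,
$$e_t,p_t\le S_k,\qquad\frac1N\sum_i\bar r_{i,k}^2\le\frac\kappa\lambda S_k^2\le chS_k^2.\tag{7}$$

**Outline of the proof.** Expanding $\|x_k+\alpha v_k\|_{k+1}^2$ gives
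$$V_{k+1}=V_k-\Delta_k+\alpha^2T_1+2\alpha(T_2+T_3+T_4),\tag{8}$$
where
$$T_1=\|v_k\|_{k+1}^2,\qquad T_2=\frac\lambda N\sum_i\langle x_k,Q_{i,k+1}W_{k+1}^{-i}(\xi_{i,k}-z_{i,k})\rangle,$$
$$T_3=\frac1N\sum_i\langle x_k,\xi_{i,k}\rangle,\qquad T_4=-\frac1N\sum_i\langle x_k,W_{k+1}^{-i}z_{i,k}\rangle.$$
The TD drift in $T_4$ and the decay $\Delta_k$ of the weights together decrease $V_k$ by a multiple of $\alpha G_k$. We bound the other contributions by a small multiple of $\Delta_k$ plus $C\alpha\mathcal E_k$, where
$$\mathcal E_k=\sqrt c\,S_k^2+P_k+\nu/\sqrt c.$$
We then show that, summed over time, $S_k^2$ is controlled by $G_k$. Note that $cS_k^2+\nu+\sqrt\nu S_k\le2\mathcal E_k$.

The first lemma replaces one observation by a stationary one. The cost depends only on how much the iterate depends on that agent's recent past.

**Lemma 1.** *Let $y\in\mathcal H_t$, $o=o_{i,t}$, $r^2=\langle y,Q_{i,t+1}y\rangle$ and $e=\|H^{1/2}y\|$. Then*
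$$\|A(o)y\|^2\le C(e^2+r^2+\varepsilon_t\|y\|^2),$$
$$\langle y,A(o)y\rangle\ge\tfrac12e^2-Cr^2/h-C\varepsilon_t\|y\|^2,$$
$$|\langle y,\xi(o)\rangle|\le C\sigma_*(r+\varepsilon_t\|y\|).$$

*Proof.* Put $y_n=E_{i,t-n\tau}y$, $u_n=y_n-y_{n+1}$ and $n_*=\lfloor t/\tau\rfloor+1$. Then $y_0=y$, and $y_{n_*}$ is independent of agent $i$. By orthogonality, $\|y-y_n\|^2\le\rho^{-n\tau-1}r^2$, so
$$\|y-y_n\|+\|u_n\|\le C\exp(n/8)\,r.\tag{9}$$
Let $\bar\pi$ be the law of $\tilde o$, which we take independent of all chains. For $n<n_*$, let $\pi_n$ be the law of $o$ under the conditioning in $E_{i,t-n\tau}$. The Markov property gives $\|\pi_n-\bar\pi\|_1\le2^{1-n}$. Also, $\|\mathrm{law}(o)-\bar\pi\|_1\le2\varepsilon_t$.

For $a,b\in\{\phi,\psi\}$, define
$$\Gamma_{ab}(y)=\mathbb E\big[(a(o)^\top y)(b(o)^\top y)-(a(\tilde o)^\top y)(b(\tilde o)^\top y)\big],$$
$$m_a(y)^2=\mathbb E(a(o)^\top y)^2+\mathbb E(a(\tilde o)^\top y)^2.$$
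The seminorm $m_a$ is at most $\sqrt8\|\cdot\|$. For $n<n_*$, conditioning gives
$$\Gamma_{ab}(y_n)-\Gamma_{ab}(y_{n+1})=\mathbb E\int\big[(a^\top u_n)(b^\top y_n)+(a^\top y_{n+1})(b^\top u_n)\big]\,d(\pi_n-\bar\pi).$$
Apply Cauchy–Schwarz with respect to $|\pi_n-\bar\pi|$. This measure has mass at most $2^{1-n}$ and is dominated by $\pi_n+\bar\pi$. By (9), the difference is at most
$$C2^{-n/2}\|u_n\|\big(m_b(y_n)+m_a(y_{n+1})\big)\le C2^{-n/2}\exp(n/4)\,r\big(m_a(y)+m_b(y)+r\big)$$
in absolute value. These bounds are summable because $\exp(1/4)<\sqrt2$. Since $|\Gamma_{ab}(y_{n_*})|\le8\varepsilon_t\|y\|^2$,
$$|\Gamma_{ab}(y)|\le Cr\big(m_a(y)+m_b(y)+r\big)+8\varepsilon_t\|y\|^2.\tag{10}$$

Now $m_a(y)^2=2\mathbb E(a(\tilde o)^\top y)^2+\Gamma_{aa}(y)$. Thus (10), Young's inequality and (5) give
$$m_\psi(y)^2\le C(e^2+r^2+\varepsilon_t\|y\|^2),\qquad m_\phi(y)^2\le C(e^2/h+r^2+\varepsilon_t\|y\|^2).$$
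The first claim follows from $\|A(o)y\|\le m_\psi(y)$. For the second, write $\langle y,A(o)y\rangle=e^2+\Gamma_{\phi\psi}(y)$, insert these two bounds into (10), and use Young's inequality. For the third, $\xi$ has stationary mean zero, so
$$|\langle y,\xi(o)\rangle|\le\sum_{n<n_*}2^{1-n}\sigma_*\|u_n\|+2\varepsilon_t\sigma_*\|y\|,$$
and (9) applies. ∎

Let $t=t_{i,l}$ and $k\ge t$. Apply the first two claims to $y=(W_{k+1}^{-i})^{1/2}x_t$ and the third to $y=x_t$. Since $W_{k+1}^{-i}\preceq W_{t+1}^{-i}$, we obtain
$$\|z_{i,l}\|_{i,k+1}\le C(e_t+r_{i,t}+p_t),\tag{11}$$
$$\langle x_t,W_{k+1}^{-i}z_{i,l}\rangle\ge\tfrac12\|H^{1/2}x_t\|_{i,k+1}^2-Cr_{i,t}^2/h-Cp_t^2,\tag{12}$$
$$|\langle x_t,\xi_{i,l}\rangle|\le C(\sigma_*r_{i,t}+p_t^2).\tag{13}$$

Bound (11) omits agent $i$'s own weight, which can be as large as $1+\lambda$. The next lemma shows that averaging and waiting make it cheap to restore.

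**Lemma 2.** *For $J\subseteq[N]$, $y_j\in\mathcal H_{l+1}$ and an integer $u\ge1$, the vector $y=\frac1N\sum_{j\in J}y_j$ satisfies*
$$\langle y,W_{l+u}^Jy\rangle\le\Big(1+\frac{8\lambda\tau}{Nu}\Big)\frac1N\sum_{j\in J}\langle y_j,W_l^{J\setminus\{j\}}y_j\rangle.$$

*Proof.* It suffices to work on a joint eigenspace, where $\lambda Q_{j,l}$ acts as a number $a_j\in[0,\lambda]$. Put
$$w=\prod_{j\in J}(1+a_j),\quad w'=\prod_{j\in J}(1+\rho^ua_j),\quad w_j=\frac w{1+a_j},\quad w_j'=\frac{w'}{1+\rho^ua_j}.$$
The product inequality used for (6) gives $(1-\rho^u)\sum_ja_jw_j'\le w-w'\le w$. Since $w_j'\le w_j$ and $w_j\ge w/(1+\lambda)$,
$$\sum_j\frac{w'}{w_j}=\sum_j(1+\rho^ua_j)\frac{w_j'}{w_j}\le N+\frac{(1+\lambda)\rho^u}{1-\rho^u}\le N+\frac{8\lambda\tau}u.$$
Conclude with $\|\sum_jy_j\|^2\le(\sum_jw_j^{-1})\sum_jw_j\|y_j\|^2$. ∎

For the additive noise, let $(k-2D)_+\le l\le k$. Each mean $\mathbb E\xi_{i,l}$ has norm at most $2\sqrt{P_k}$. The centered vectors depend on different agents, so they are orthogonal to each other and to constants, also in the weighted inner products. Using $\rho^u\le4\tau/u$, we get for all $J\subseteq[N]$ and $u\ge1$
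$$\Big\|\frac1N\sum_{i\in J}\xi_{i,l}\Big\|^2\le4P_k+\frac{\sigma_*^2}N,\qquad\Big\|\frac1N\sum_i\xi_{i,l}\Big\|_{l+u}^2\le4P_k+\frac{\sigma_*^2}N\Big(1+\frac{4\lambda\tau}u\Big).\tag{14}$$

**Lemma 3.** *For $(k-2D)_+\le t\le k$, the quantity $d_{t,k}=\alpha\sum_{l=(k-2D)_+}^{t-1}\|v_l\|_{t+1}$ satisfies*
$$d_{t,k}^2\le C\alpha D\,(cS_k^2+\nu).$$

*Proof.* By (11) and (7), $\frac1N\sum_i\|z_{i,l}\|_{i,l+1}^2\le CS_k^2$. Apply Lemma 2 at time $l+1$ with $u=t-l$. Together with (14), it gives
$$\|v_l\|_{t+1}\le C\Big(S_k+\frac{\sigma_*}{\sqrt N}\Big)+C\sqrt{\frac{\lambda\tau}{N(t-l)}}\,(S_k+\sigma_*).$$
Summing over $l$ yields
$$d_{t,k}\le C\alpha D\big(S_k+\sigma_*/\sqrt N\big)+C\sqrt{\alpha D\lambda\kappa}\,(S_k+\sigma_*).$$
Square this and use (4). ∎

We now bound the terms in (8). Write $d=d_{k,k}$, so that $\|x_k-x_{t_{i,k}}\|_{k+1}\le d$ for every $i$.

*Bounding $T_1$.* With $t=t_{i,k}$, we claim that
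$$\|z_{i,k}\|_{i,k}^2\le C(e_t^2+r_{i,t}^2+p_t^2)+4\Delta_k.$$
For $t<k$, this follows from (11). For $t=k$, let $F=W_k^{-i}-W_{k+1}^{-i}$. It commutes with $A(o_{i,k})$ and satisfies $0\preceq F\preceq W_k-W_{k+1}$. Hence $\langle z_{i,k},Fz_{i,k}\rangle\le4\Delta_k$, and adding the square of (11) proves the claim. Lemma 2 and (14), with $l=k$ and $u=1$, now give
$$\alpha^2T_1\le C\alpha(\alpha+\lambda\kappa)(S_k^2+\Delta_k)+C\alpha\nu\le Cc\Delta_k+C\alpha\mathcal E_k.$$

*Bounding $T_2$.* By Cauchy–Schwarz, (11) and (7),
$$T_2\le\frac\lambda N\sum_ir_{i,k}\big(\sigma_*+\|z_{i,k}\|_{i,k+1}\big)\le C\sqrt{\lambda\kappa}\,S_k(\sigma_*+S_k)\le C\mathcal E_k.$$

*Bounding $T_3$.* Expand $x_k-x_{t_{i,k}}$ and exchange the sums:
$$T_3=\frac1N\sum_i\langle x_{t_{i,k}},\xi_{i,k}\rangle+\alpha\sum_{l=(k-D)_+}^{k-1}\Big\langle v_l,\frac1N\sum_{i:\,t_{i,k}\le l}\xi_{i,k}\Big\rangle.$$
By (13), (7) and (14),
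$$T_3\le C\big(\sigma_*\sqrt{\kappa/\lambda}\,S_k+P_k\big)+d\big(2\sqrt{P_k}+\sigma_*/\sqrt N\big).$$
Here $\sigma_*^2\kappa/\lambda\le\nu$ and $d\sigma_*/\sqrt N\le d^2/(\alpha D)+\nu$. Lemma 3 gives $T_3\le C\mathcal E_k$.

*Bounding $T_4$.* For each $i$, with $t=t_{i,k}$, the bound $H\preceq2I$ implies
$$e_k^2=\|H^{1/2}x_k\|_{i,k+1}^2+\lambda[H^{1/2}x_k]_{i,k+1}^2\le2\|H^{1/2}x_t\|_{i,k+1}^2+4d^2+2\lambda r_{i,k}^2.$$
Write $x_k=x_t+(x_k-x_t)$ and apply (12):
$$-\langle x_k,W_{k+1}^{-i}z_{i,k}\rangle\le-\tfrac14e_k^2+d^2+\tfrac\lambda2r_{i,k}^2+Cr_{i,t}^2/h+CP_k+d\|z_{i,k}\|_{i,k+1}.$$
Average over $i$ using (7) and (11). Since $dS_k\le d^2/(\alpha D)+cS_k^2$, Lemma 3 gives $T_4\le-\frac14e_k^2+C\mathcal E_k$.

For small $c$, these four bounds turn (8) into
$$V_{k+1}\le V_k-\tfrac12(\Delta_k+\alpha e_k^2)+C\alpha\mathcal E_k.$$
By (6), $\Delta_k+\alpha e_k^2\ge\alpha G_k/4$. Since $e_k^2\ge\mu(V_k-\Delta_k)$ and $\alpha\mu\le1$, also $\Delta_k+\alpha e_k^2\ge\alpha\mu V_k$. Therefore
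$$V_{k+1}\le\Big(1-\frac{\alpha\mu}4\Big)V_k-\frac\alpha{16}G_k+C\alpha\mathcal E_k.\tag{15}$$

It remains to control the maxima over windows.

**Lemma 4.** *For all $k\ge0$, $\ \hat G_k\le2G_{(k-2D)_+}+C(cS_k^2+\nu)$.*

*Proof.* Let $a=(k-2D)_+\le t\le k$. We have $e_t\le e_a+\sqrt2\,d_{t,k}$, so Lemma 3 handles the first part of $\hat G_k$. For the second part,
$$r_{i,t}\le r_{i,a}+\alpha\sum_{l=a}^{t-1}[v_l]_{i,t+1}.$$
By (11), agent $i$'s own share of $v_l$ contributes at most
$$\frac\alpha N\sum_{l=a}^{t-1}\rho^{(t-l)/2}\big(\sigma_*+\|z_{i,l}\|_{i,l+1}\big)\le C\kappa(\sigma_*+S_k+\bar r_{i,k}).$$
The other agents' additive noise contributes zero. For their remaining terms, apply Lemma 2 at time $l+1$ with $J=[N]\setminus\{i\}$ and $y_j=Q_{i,l+1}^{1/2}z_{j,l}$. Agent $j$'s matrix commutes with $Q_{i,l+1}W_{l+1}^{J\setminus\{j\}}$, so
$$\langle y_j,W_{l+1}^{J\setminus\{j\}}y_j\rangle\le4r_{i,t_{j,l}}^2\le4\bar r_{i,k}^2.$$
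These terms therefore contribute at most
$$2\alpha\bar r_{i,k}\sum_{u=1}^{2D}\sqrt{1+\frac{8\lambda\tau}{Nu}}\le C\big(\alpha D+\sqrt{\alpha D\lambda\kappa}\big)\bar r_{i,k}\le Cc\,\bar r_{i,k}.$$
Thus $\max_tr_{i,t}\le r_{i,a}+Cc\,\bar r_{i,k}+C\kappa(\sigma_*+S_k)$. Square, multiply by $\lambda/(\kappa N)$ and sum over $i$. The claim follows from (4) and (7). ∎

*Concluding the proof.* Let $w_k=e^{\eta k}$ with $\eta\in\{0,\alpha\mu/4\}$. Since $\eta D\le1$, every nonnegative sequence $(f_k)$ and every $0\le j\le2D$ satisfy
$$\sum_{k<T}w_kf_{(k-j)_+}\le CDf_0+C\sum_{k<T}w_kf_k.$$
Also $G_0=\hat G_0\le2\delta_0^2$. The definition of $S_k$ and Lemma 4 then give
$$\sum_{k<T}w_kS_k^2\le CD\delta_0^2+C\sum_{k<T}w_k(G_k+P_k+\nu)+Cc\sum_{k<T}w_kS_k^2.$$
For small $c$, the last sum is absorbed on the left.

Multiply (15) by $w_{k+1}$, sum over $k<T$ and insert this estimate. The resulting term $C\alpha\sqrt c\sum w_kG_k$ is absorbed by the negative term in (15) when $c$ is small. Fix such a $c$, and let $C$ depend on it from now on. We obtain
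$$Z_T:=w_TV_T+\frac\alpha{32}\sum_{k<T}w_kG_k\le C\delta_0^2+C\alpha\sum_{k<T}w_k(P_k+\nu).$$

The right side is nondecreasing in $T$, so it also bounds $U_T=\max_{t\le T}Z_t$. Moreover,
$$w_kP_k\le\varepsilon_{k-3D}(w_k\sigma_*^2+CU_k),\qquad\sum_{k\ge0}\varepsilon_{k-3D}\le\varepsilon(3D+2\tau).$$
The discrete Grönwall inequality and $\alpha D\le1$ yield
$$Z_T\le Ce^{C\varepsilon\alpha\tau}\Big[\delta_0^2+\alpha\sum_{k<T}w_k\big(\nu+\varepsilon_{k-3D}\sigma_*^2\big)\Big].\tag{16}$$
By the choice of $\lambda$, we have $\nu\le C\sigma_*^2B_\alpha$.

Take $\eta=\alpha\mu/4$ and put $\eta'=\min\{\eta,1/(4\tau)\}$. Then
$$\alpha\sum_{k<T}\frac{w_k}{w_T}\le\frac4\mu,\qquad\sum_{k<T}\frac{w_k}{w_T}\varepsilon_{k-3D}\le e^{-\eta'T}\sum_{k\ge0}e^{\eta'k}\varepsilon_{k-3D}\le C\varepsilon\bar\tau e^{-\eta'T}.$$
Dividing (16) by $w_T$ proves (2). For (3), take $\eta=0$ and use $G_k\ge h\,\mathbb E[x_k^\top\Sigma x_k]$ and Jensen's inequality. ∎

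## V. Worst-Case Instances

We first prove Theorem 2, with $C_2=10^8$. The constant is not optimized. We keep the notation $D,h,\kappa$. Rewards are zero, so $\theta^*=0$.

**Case 1: $\alpha(D+1)>2$.** Take independent uniform states in $\{-1,1\}$, with $\phi(s)=s$ and $\theta_0=1$. Let $t_{i,k}=(D+1)\lfloor k/(D+1)\rfloor$. Given all states up to time $t$, the scalar $A(o_{i,t})$ has mean $1$. Hence, from any initial states,
$$\mathbb E\theta_{n(D+1)}=(1-\alpha(D+1))^n,$$
which is unbounded.

In the remaining cases $\alpha\le2/(D+1)\le1$, so the hypothesis forces $\kappa\ge C_2\sqrt h$. We use $t_{i,k}=2\lfloor k/2\rfloor$, whose delays are at most one. Then
$$\theta_{2n+2}=\Big(I-\frac{2\alpha}N\sum_iA(o_{i,2n})\Big)\theta_{2n}.\tag{17}$$

A state consists of a *label* $j\in[M]$ and a *phase* $p\in\{+,-\}$. With probability $2^{-1/\tau}$, the chain moves from $(j,p)$ to $(j,-p)$. Otherwise it *jumps* to a uniformly drawn state. This chain is irreducible and aperiodic, has a uniform stationary distribution, and has mixing time $\tau$. Between jumps, the server sees only transitions that leave one of the two phases.

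**Case 2: $\kappa\ge8$.** We adapt the classical mechanism of off-policy divergence [14]. Take $M=1$, $\phi(+)=1/4$, $\phi(-)=1$ and $\theta_0=1$. A transition from $+$ to $-$ has $A\le-1/16$. Considering the event that all agents start at $+$ and none jumps in $2n$ steps gives
$$\mathbb E\theta_{2n}^2\ge2^{-N}\big[4^{-N/\tau}(1+\alpha/8)^2\big]^n.$$
This holds for a stationary start and for the common start $+$. The logarithm of the bracket is at least $2\alpha/9-(\alpha/8)\log4>0$.

**Case 3: $C_2\sqrt h\le\kappa<8$.** Put $b=\kappa/C_2$ and $\beta=\alpha/2$, so that $h\le b^2$. With an orthonormal basis $\mathbf u_0,\dots,\mathbf u_M$, take
$$\phi(j,+)=\tfrac12(\mathbf u_0+\mathbf u_j),\qquad\phi(j,-)=\tfrac12(1-b)\mathbf u_0,\qquad\theta_0=\mathbf u_0.$$
Start the chains in stationarity. We first prove growth when labels never repeat, and then pass to a finite $M$.

*The recursion with distinct labels.* Let $w(+)=1$ and $w(-)=1-b$. If $p,p'$ are agent $i$'s phases at times $2n$ and $2n+1$, put $a_{i,n}=w(p)(w(p)-\gamma w(p'))$, and let $\bar a_n=\frac1N\sum_ia_{i,n}$. Let $\chi_{i,n}$ indicate that agent $i$ has phase $+$ at time $2n$ and does not jump in the next two steps. Starting from $X_0=1$ and $Y_{i,0}=0$, define
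$$\begin{aligned}X_{n+1}&=(1-\beta\bar a_n)X_n+\frac\beta N\sum_iY_{i,n},\\Y_{i,n+1}&=\chi_{i,n}\Big[\Big(1-\frac\beta N\Big)Y_{i,n}+\frac\beta N(h+\gamma b)X_n\Big].\end{aligned}\tag{18}$$
The law of this process does not depend on $M$.

Suppose that all labels drawn up to time $2n$, initially or at jumps, are distinct. Then $X_n=\mathbf u_0^\top\theta_{2n}$, and $-Y_{i,n}$ is the coordinate of $\theta_{2n}$ at agent $i$'s current label. This follows from (17) by induction, because coordinate $j\ge1$ stays zero until some agent occupies $(j,+)$ at an even time.

For fixed $n$, the labels are distinct with probability tending to one as $M\to\infty$, and both processes are bounded uniformly in $M$. Hence
$$m_n^M:=\mathbb E[\mathbf u_0^\top\theta_{2n}]\longrightarrow\mathbb EX_n\qquad(M\to\infty).\tag{19}$$

*Exponential growth.* We have $|a_{i,n}|\le h+b\le2b$. By stationarity,
$$\mathbb Ea_{i,n}=h\,\mathbb Ew(p)^2+\tfrac\gamma2\mathbb E(w(p)-w(p'))^2\le2b^2.$$
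In particular, $X_n>0$ and $Y_{i,n}\ge0$. The inequality $\log(1-x)\ge-x-x^2$, valid for $|x|\le1/2$, gives
$$\log(1-\beta\bar a_n)\ge-4\beta b,\qquad\mathbb E\log(1-\beta\bar a_n)\ge-4\beta b^2.$$
For $n\ge\tau$, let $\Lambda_n=\log X_n-\frac1\tau\sum_{u=1}^\tau\log X_{n-u}$. Then $\Lambda_n\ge-4\beta b\tau=-2b\kappa N$.

The events $\{\chi_{i,n-\tau}=\dots=\chi_{i,n-1}=1\}$, $i\in[N]$, are independent and have probability $1/8$. On the $i$th event, unroll (18), using $h+\gamma b\ge b$ and $(1-\beta/N)^\tau\ge e^{-8}$. The arithmetic–geometric mean inequality gives
$$Y_{i,n}\ge\tfrac12e^{-8}\kappa b\,X_ne^{-\Lambda_n}.$$
Let $\mathcal G_n$ be the event that at least $N/16$ of these events occur. Cantelli's inequality gives $\mathbb P(\mathcal G_n^c)\le28/(28+N)$.

Put $f=e^{-8}\beta\kappa b/64$ and $f'=f/(1+f)$. Since $1-\beta\bar a_n\le2$,
$$X_{n+1}\ge X_n(1-\beta\bar a_n)\big(1+\mathbf 1_{\mathcal G_n}fe^{-\Lambda_n}\big).$$
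By convexity, $\log(1+fe^{-z})\ge f'(1-z)$ for every real $z$. Furthermore,
$$\mathbb E[\mathbf 1_{\mathcal G_n}(1-\Lambda_n)]=\mathbb P(\mathcal G_n)+\mathbb E[\mathbf 1_{\mathcal G_n^c}\Lambda_n]-\mathbb E\Lambda_n\ge\tfrac1{29}-56b\kappa-\mathbb E\Lambda_n\ge\tfrac1{30}-\mathbb E\Lambda_n.$$
Thus $L_n=\mathbb E\log X_n$ satisfies
$$L_{n+1}\ge g_0+(1-f')L_n+\frac{f'}\tau\sum_{u=1}^\tau L_{n-u}\ge g_0+\min_{n-\tau\le j\le n}L_j,$$
where
$$g_0=\frac{f'}{30}-4\beta b^2\ge\beta\kappa b\Big(\frac{e^{-8}}{3840}-\frac4{C_2}\Big)>0.$$
It follows that $L_n\ge g_0n/(\tau+1)-O(1)$. By Jensen's inequality, $\mathbb EX_n$ grows exponentially.

*Passing to finitely many labels.* Let $F_n(\mathbf s,j)$ be the expectation of $\mathbf u_j^\top\theta_{2n}$ times the indicator that the agents' states at time $2n$ equal $\mathbf s$. As for any Markov jump linear system [18], the Markov property gives $F_{n+1}=\mathcal TF_n$ for a fixed linear map $\mathcal T$.

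By symmetry among labels, $F_n(\mathbf s,j)$ depends only on the phases, on whether $j=0$, and on the equalities among $j$ and the agents' labels. The $F_n$ therefore span a space of dimension at most some $d_N$ that does not depend on $M$. Consequently, the sequence $(m_n^M)_n$ is annihilated by a monic polynomial of degree at most $d_N$ in the shift operator.

Suppose this sequence were bounded for every $M$. Then all roots of its minimal annihilating polynomial would lie in the closed unit disc. Indeed, removing the factor of a root $z$ and applying the remaining polynomial gives a nonzero bounded geometric sequence with ratio $z$. Multiply each minimal polynomial by a power of the variable to make its degree $d_N$. The coefficients are bounded, so they converge along a subsequence of $M$. By (19), $(\mathbb EX_n)_n$ is then annihilated by a monic polynomial with all roots in the closed unit disc. It would grow at most polynomially, which is a contradiction.

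Hence $m_n^M$, and with it $\mathbb E\delta_{2n}^2$, is unbounded for some finite $M$.

Finally, start all agents at $(1,-)$. With positive probability, every agent jumps back to $(1,-)$ and then jumps again. On this event, $\theta_2=(1-\beta h(1-b)^2)\mathbf u_0\ne0$, and the states at time $2$ are independent and uniform. The divergence therefore carries over to this common initial state, which proves Theorem 2. ∎

A last instance shows that the exponent and the leading noise term in (2) are of the right order.

**Proposition 1.** *Let $\omega\in(0,1]$, $\sigma_*\ge0$ and $\alpha\mu\bar\tau\le1/2$. There is a stationary instance with these parameters such that, for $T$ ranging over the multiples of $\tau_{\max}+1$,*
$$\mathbb E\delta_T^2\ge e^{-4\alpha\mu T}\delta_0^2,\qquad\lim_T\mathbb E\delta_T^2\ge\frac{\alpha\bar\tau\sigma_*^2}{6N\mu}.$$

*Proof.* Take states $\pm1$, with $\phi\equiv\sqrt\omega$ and $R(s)=s\sigma_*/\sqrt\omega$. The chain stays put with probability $2^{-1/\tau}$ and otherwise resamples uniformly. Then $\theta^*=0$. Let $\ell=D+1$, $t_{i,k}=\ell\lfloor k/\ell\rfloor$ and $a=\alpha\mu\ell\le1/2$. We have
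$$\theta_{(n+1)\ell}=(1-a)\theta_{n\ell}+\frac{\alpha\ell\sigma_*}N\sum_is_{i,n\ell}.$$
The mean is $(1-a)^n\theta_0$, which gives the first claim. With $\varrho=(1-a)2^{-\ell/\tau}$, the limiting variance is
$$\frac{\alpha^2\ell^2\sigma_*^2}{N(1-(1-a)^2)}\cdot\frac{1+\varrho}{1-\varrho}.$$
Since $1-\varrho\le\min\{1,2\ell/\tau\}$, this is at least $\frac{\alpha\sigma_*^2}{2N\mu}\max\{\ell,\tau/2\}$, which gives the second claim. ∎

## VI. Conclusion and Future Work

For $\gamma\ge1/2$, the worst-case stability threshold of `AsyncMATD` is of order $\min\{1/\tau_{\max},N\sqrt{1-\gamma}/\tau\}$. Additional agents relax the constraint due to mixing, but not the one due to delays. Open questions include the threshold in a fixed feature dimension, the optimal dependence on the initial distributions, and whether the weighted norm extends to nonlinear methods such as Q-learning.
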